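# Strongly Convex vs Convex Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit and energy-based graph neural networks (GNNs) define node embeddings as the fixed point of a contraction or the minimizer of a convex energy. Their unbounded depth is meant to capture long-range dependencies. Logical characterizations exist for fixed-depth GNNs and for unconstrained recurrent GNNs, but it has remained unknown which node properties these convergent models can decide on graphs of all sizes. We answer this question with a dichotomy. On bounded-degree graphs, contractive GNNs and strongly convex energy GNNs with Lipschitz or smooth couplings decide, with a positive margin, exactly the properties of graded modal logic. Fixed-depth GNNs already decide these. The collapse includes nonsmooth energies, in which influence need not decay with distance. Without strong convexity, a single convex energy with three-dimensional embeddings computes any prescribed function that is invariant under color refinement, exactly and on all finite graphs. Convex ReLU energies with finitely many weights already decide the whole alternation-free graded μ-calculus.

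## 1 Introduction

A message-passing GNN of fixed depth sees a fixed radius around each node. Its *uniform* expressive power, meaning what one model can do on graphs of every size, is well understood: the first-order properties it can decide are those of graded modal logic (Barceló et al., 2020). Properties such as reachability require recurrence. Recurrent GNNs have been related to fixed-point and infinitary logics (Pflueger et al., 2024; Ahvonen et al., 2024). They express the graded μ-calculus when equipped with a halting mechanism (Bollen et al., 2025), and every computable message-passing invariant when given the graph size (Rosenbluth and Grohe, 2025). Kuusisto and Lutz (2026) survey the area.

These constructions run a carefully programmed iteration from a prescribed initial state. Practical infinite-depth GNNs are instead designed to converge from any state, using one of two strategies. The first makes the update a contraction (Scarselli et al., 2009; Gu et al., 2020). The second minimizes a convex energy (Zhou et al., 2004; Liu et al., 2021; Solodova et al., 2025).

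Much less is known about these models. Scarselli et al. (2009) prove universal approximation in probability, which permits errors on all sufficiently large graphs. Smooth, well-conditioned models exhibit exponential decay of influence (Liu et al., 2022; Shin et al., 2022), but this fails for nonsmooth energies. To our knowledge, no logical characterization has been given for energy-based GNNs.

After fixing notation in Section 2, we treat contractive models in Section 3, strongly convex energies in Section 4, and general convex energies in Section 5. Proofs appear in the Appendix. Our contributions are as follows:

- We show that contractive GNNs and the standard strongly convex GNNs decide exactly graded modal logic on bounded-degree graphs. Without a degree bound, they decide no monadic second-order property outside this logic.
- We prove that convexity itself costs no expressiveness. If we either drop strong convexity or allow hard constraints between neighbors, every function invariant under color refinement becomes computable.
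- We compile every alternation-free graded μ-calculus formula into a convex ReLU energy, valid for all graph sizes and degrees.

## 2 Basic Setup

Graphs are finite, simple and undirected, with node labels $x_v$ from a finite alphabet. We write $L$ for the Laplacian, $\xi_v=(x_v,\deg v)$ for the input at node $v$, and $\mathcal G_\Delta$ for the graphs of maximum degree at most $\Delta$. Color refinement is given by

$$c^0(v)=\xi_v,\qquad c^{r+1}(v)=\big(c^r(v),\{\!\{c^r(u):u\sim v\}\!\}\big).$$

The sequence $(c^r(v))_{r\ge0}$ is the *stable color* of $v$. A node function $P(G,v)$ is *invariant* if it depends only on the stable color, and it is a *property* if it takes values in $\{0,1\}$. *Graded modal logic* (GML) builds properties from label tests, Boolean connectives, and the operators $\Diamond^{\ge k}X$, read as "at least $k$ neighbors satisfy $X$."

An *energy GNN* assigns embeddings $Y=(y_v)\in\mathbb R^{n\times d}$ by minimizing

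$$E_G(Y)=\sum_v\phi_{\xi_v}(y_v)+\sum_vF_v(Y),\qquad F_v(Y)=F\big((\xi_v,y_v),\{\!\{(\xi_u,y_u):u\sim v\}\!\}\big).\tag{1}$$

The *node terms* $\phi_\xi$ are closed, proper and convex. The *coupling* $F$ is jointly convex in the embeddings, and finite-valued unless stated otherwise. Neither depends on $G$, and we require that minimizers exist. Sums over edges are included by splitting each edge term between its endpoints. The model is *strongly convex* if all $\phi_\xi$ are $\mu$-strongly convex for a common $\mu>0$.

A model *decides* a property $P$ on a graph class if there is a margin $\gamma>0$ such that

$$P(G,v)\ne P(G',v')\quad\Longrightarrow\quad\|y_v-y'_{v'}\|\ge\gamma\tag{2}$$

for all $G,G'$ in the class and all their minimizers (or fixed points) $Y,Y'$. Equivalently, some Lipschitz readout recovers $P$. Without a margin, the readout may need unbounded precision; see Lemma 7.

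**Lemma 1.** *Every energy (1), even with an extended-valued coupling, has a minimizer that is constant on stable color classes. Hence energy GNNs decide only invariant properties.*

This follows by averaging, as in the treatment of linear programs by Grohe et al. (2014).

## 3 Overview of Contractive GNNs

A *contractive GNN* on $\mathcal G_\Delta$ outputs the fixed point of a map $T_G$ on $\mathbb R^{n\times d}$ with two features. First, $T_G$ consists of $k$ message-passing rounds: row $v$ of $T_G(Y)$ is a fixed function of the color that $v$ receives from $k$ refinement rounds started at the pairs $(x_u,y_u)$. Second, $T_G$ is $\rho$-Lipschitz in Frobenius norm, with $\rho<1$ independent of $G$.

A typical example is $Y\mapsto\sigma(\hat AYW+f(X))$, with $\hat A$ the normalized adjacency matrix, $\sigma$ nonexpansive and $\|W\|_2<1$. Yang et al. (2021) prove this contraction condition, and identify such layers with proximal gradient steps when $W$ is symmetric and $\sigma$ is a proximal map.

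**Theorem 2.** *A property is decided on $\mathcal G_\Delta$ by a contractive GNN iff it agrees on $\mathcal G_\Delta$ with a GML formula.*

Decay of influence does not immediately give this result. A Frobenius contraction bounds neither individual embeddings nor the combined effect of the exponentially many nodes at a given distance. The proof therefore removes one edge at a time, always at a location where the embeddings are small.

## 4 How Limiting Is Strong Convexity?

Nonsmooth couplings, such as total variation or input-convex ReLU networks (Amos et al., 2017), appear to offer a way past Theorem 2. We first show that they can transmit a signal arbitrarily far, and then that this does not enlarge the class of decidable properties.

### 4.1 Influence Need Not Decay

**Example 3.** Glue two complete binary trees of depth $h$ along their leaves. Label nodes by depth modulo 3, so that each edge has a recognizable parent and child. Use scalar embeddings, node terms $y^2/2$, and edge terms $|y_{\rm parent}-2y_{\rm child}|$. The minimizer is zero.

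Now relabel one root so that its node term becomes $y^2/2-y$. At depth $j$ of *both* trees, the new minimizer equals

$$t_j=\frac{2^{-j}}{4-3\cdot2^{-h}}.$$

To verify stationarity, give the edges between depths $j$ and $j+1$ the multiplier $-\frac12\sum_{i\le j}t_i$, adding $\frac12$ in the relabeled tree. All multipliers lie in $[-1,1]$. Thus one label moves an embedding at distance $2h$ by more than $1/4$.

### 4.2 Collapse to Graded Modal Logic

**Theorem 4.** *Consider strongly convex energy GNNs that satisfy at least one of the following conditions on $\mathcal G_\Delta$:*

1. *every $F_v$ is $K$-Lipschitz;*
2. *the rows of the minimizers are uniformly bounded;*
3. *every $F_v$ has a $K$-Lipschitz gradient.*

*A property is decided on $\mathcal G_\Delta$ by such a model iff it agrees on $\mathcal G_\Delta$ with a GML formula. Under condition 1, it is determined by $c^R$ for any integer $R>2304\,(K/(\mu\gamma))^4$.*

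Condition 1 covers the energy GNNs of Solodova et al. (2025) with Lipschitz activations. Condition 2 covers elastic GNNs (Liu et al., 2021), since clipping their degree-normalized embeddings to a large box cannot increase the energy. Condition 3 covers quadratic graph regularizers combined with arbitrary convex node penalties.

The main argument cuts a distant edge in a covering graph, with the cover chosen to make the cut almost as cheap as possible. This extremal choice forces the root embedding to be nearly unchanged in a further double cover. Double covers formed by crossing an edge are familiar from distributed lower bounds (Göös et al., 2014).

For couplings outside the three conditions we do not have a full characterization, but the basic long-range task remains impossible.

**Lemma 5.** *No strongly convex energy GNN with a finite-valued coupling decides "some red node is reachable," even on cycles.*

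### 4.3 Removing the Degree Bound

Following Ahvonen et al. (2024), we can also compare models within monadic second-order logic (MSO), which contains the graded μ-calculus.

**Corollary 6.** *Suppose that, for every $\Delta$, an MSO-definable property $P$ is decided on $\mathcal G_\Delta$ by a model from Theorem 2 or Theorem 4. Then a single GML formula defines $P$ on all graphs.*

## 5 Expressiveness of General Convex Energies

We now show that convexity is not responsible for this collapse. All results in this section hold without a degree bound.

### 5.1 Exact Universality

We begin with a scalar energy that encodes the stable color.

**Lemma 7.** *There are $C^2$ functions $f_\xi:\mathbb R\to\mathbb R$ with $f_\xi''\ge1/2$ such that, across all graphs, the minimizer of $\sum_vf_{\xi_v}(a_v)+\frac12a^\top La$ has the following property: the pair $(\xi_v,a_v)$ determines the stable color of $v$.*

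Generic scalar features are known to simulate color refinement layer by layer (Bravo et al., 2024). Lemma 7 captures all rounds in one equilibrium. By Theorem 4, no Lipschitz readout can extract a nonlocal property from this code on $\mathcal G_\Delta$. A convex node term, however, can extract anything.

**Theorem 8.** *Let $P$ be any real-valued invariant node function.*

*(a) There are convex functions $\phi_\xi:\mathbb R^3\to\mathbb R$ such that, on every graph, the energy*

$$\sum_v\phi_{\xi_v}(a_v,o_v,\lambda_v)+\frac12\sum_{\{u,v\}\text{ an edge}}(a_u-a_v)^2\tag{3}$$

*has a minimizer, and every minimizer satisfies $o_v=P(G,v)$ for all $v$.*

*(b) The same conclusion holds for an energy with $d=4$, node terms $\frac12\|y\|^2$, and a coupling that is the indicator of a closed convex set.*

Together with Lemma 1, this shows that either class decides exactly the invariant properties. Yet adding $\frac\mu2\|Y\|_F^2$ to (3), for any $\mu>0$, brings the model under Theorem 4. Moreover, (3) is minimized by ordinary mean aggregation followed by a nonexpansive activation.

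**Corollary 9.** *From any initialization on any graph, the iteration*

$$(a_v,o_v,\lambda_v)\leftarrow\operatorname{prox}_{\phi_{\xi_v}/(1+\deg v)}\left(\frac{a_v+\sum_{u\sim v}a_u}{1+\deg v},\ o_v,\ \lambda_v\right)$$

*converges, and $o_v\to P(G,v)$.*

This recurrent GNN needs neither the graph size nor a halting mechanism. Its activation is not finitely parameterized, however, and we claim no convergence rate.

### 5.2 Capacity of ReLU Energies

For a finitely parameterized model, consider finitely many constraints, imposed at every node, of the form

$$\alpha_{x_v}(y_v)+\sum_{u\sim v}\beta(y_v,y_u)\le0,\tag{4}$$

where $\alpha_x$ is affine and $\beta$ is a maximum of finitely many affine functions. The associated *ReLU energy* is the sum of the positive parts of all left-hand sides.

We use the alternation-free graded μ-calculus in its equational form (cf. Cleaveland and Steffen, 1993). It is the smallest class that contains all properties of the label, is closed under negation, and contains the components of the least solution of any finite system $X_j=\theta_j$. Here each $\theta_j$ is one of

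$$Q,\qquad X_i\wedge X_{i'},\qquad X_i\vee X_{i'},\qquad\Diamond^{\ge k}X_i,\qquad\Box^{<k}X_i,$$

where $Q$ is a previously defined property, $k\ge1$, and $\Box^{<k}X$ says that fewer than $k$ neighbors fail $X$. Greatest fixed points are obtained by negation. Examples include reachability, alternating reachability, and membership in the $k$-core.

**Theorem 10.** *Every property of the alternation-free graded μ-calculus is decided on all graphs by a ReLU energy with integer weights. One coordinate of every minimizer equals its truth value.*

### 5.3 Recap of Relative Expressiveness

| Model | Decidable properties |
|---|---|
| Contractive | exactly GML on $\mathcal G_\Delta$ |
| Strongly convex, as in Theorem 4 | exactly GML on $\mathcal G_\Delta$ |
| Convex ReLU energy | at least the alternation-free graded μ-calculus |
| Convex | exactly the invariant properties |
| Strongly convex with hard neighbor constraints | exactly the invariant properties |

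With rational weights, the third row requires only linear programming. Its properties are therefore decidable in polynomial time, and form a strict subclass of the fourth row.

## 6 Conclusions

We have determined how the usual convergence guarantees affect the uniform expressiveness of GNNs.

- Contraction and the standard forms of strong convexity remove the benefit of unbounded depth when a margin is required. This is a statement about all graph sizes at once, and does not preclude benefits at a fixed size.
- Convexity alone retains convergence from every initialization while attaining the color refinement limit.
- Two questions remain open: whether ReLU energies express the full graded μ-calculus, and exactly what strongly convex models with finite couplings can decide outside the conditions of Theorem 4.

## Appendix A. Notation and Preliminary Facts

The *$r$-ball* around $v$ is the rooted, labeled subgraph induced by the nodes within distance $r$. A *cover* of $G$ is a graph with a surjective, label-preserving homomorphism onto $G$ that is bijective on each neighborhood. Covers preserve colors and do not decrease girth. We use four standard facts.

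**(F1)** Every graph has finite covers of arbitrarily large girth. Indeed, take the node set $V\times\mathbb Z_2^{\text{edges}}$ and let traversing an edge flip its coordinate. A cycle then projects to a closed nonbacktracking walk that uses each edge an even number of times, so the girth at least doubles.

**(F2)** The color $c^r(v)$ carries the same information as the tree of nonbacktracking walks of length at most $r$ from $v$, with each walk marked by the $\xi$ of its endpoint (see Krebs and Verbitsky, 2015). If the girth exceeds $2r+1$, this tree is the $r$-ball.

**(F3)** On $\mathcal G_\Delta$, a property is GML-definable iff it is determined by some $c^R$. This is because there are finitely many such colors, each of them GML-definable.

**(F4)** If $Y$ minimizes a $\mu$-strongly convex function $E$, then $E(Z)-E(Y)\ge\frac\mu2\|Z-Y\|_F^2$.

**Proof of Lemma 1.** Let $\bar Y$ be obtained by averaging a minimizer $Y$ over each stable color class. Fix a class $C$ and draw $v\in C$ uniformly. List its neighbors class by class, in uniformly random order within each class. All nodes of a class $C'$ have equally many neighbors in $C$, so each position reserved for $C'$ holds a uniform member of $C'$.

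Jensen's inequality gives $\sum_{v\in C}F_v(\bar Y)\le\sum_{v\in C}F_v(Y)$, and likewise for the node terms. Thus $\bar Y$ is a minimizer. Since energies add over components, applying this to $G\sqcup G'$ proves invariance. ∎

In particular, the unique minimizer of a strongly convex model lifts to the minimizer on any cover.

## Appendix B. Proofs Related to Locality

### B.1 Proof of Theorem 2

We prove necessity here; sufficiency is shown in B.3. Constants $C_i$ depend only on the model, $\Delta$ and $\gamma$. Iterating from zero shows that the rows of the fixed point $Y$ are invariant. The rows of $T_G(0)$ take finitely many values, so their norms are at most some $C_1$. Hence $\|Y\|_F\le C_1\sqrt n/(1-\rho)$.

For an edge $e$, let $N_j(e)$ be the set of nodes within distance $j$ of an endpoint, and let $w(e)$ be the norm of $Y$ restricted to $N_{2k}(e)$. Each node lies in boundedly many of these sets, so $\sum_ew(e)^2\le C_2n$. Call $e$ *heavy* if $w(e)>2\sqrt{C_2}$. At most $n/4$ edges are heavy.

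*Deleting one edge.* Put $T=T_{G-e}$. The difference $T(Y)-Y$ vanishes outside $N_k(e)$. Within $N_k(e)$, the value $T(Y)$ is unchanged if we set $Y$ to zero outside $N_{2k}(e)$. Therefore

$$\|T(Y)-Y\|_F\le C_3+2w(e).$$

The increment $T^{j+1}(Y)-T^j(Y)$ has norm at most $\rho^j$ times this bound and vanishes outside $N_{k(j+1)}(e)$. Summing increments, deletion of $e$ moves the fixed point at any $v\notin N_{kr}(e)$ by at most

$$\frac{\rho^r\,(C_3+2w(e))}{1-\rho}.$$

Choose $r$ so that this is below $\gamma$ whenever $e$ is not heavy. Call $e$ *near* if $v\in N_{kr}(e)$; at most $C_4$ edges are near. By (2), deleting an edge that is neither heavy nor near preserves $P(G,v)$.

*A minimal counterexample.* Fix an integer $R\ge8C_4+4$. Suppose $(G,v)$ and $(G',v')$ have isomorphic $R$-balls but different values of $P$. Choose such a pair of connected graphs with the fewest total edges. Group each edge of the first ball with its image in the second, and put every other edge in a group of its own.

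Every group must contain a heavy or near edge. Otherwise we could delete the group and pass to the components of the roots, preserving both values of $P$ and the isomorphism of the balls. Counting edges now gives

$$n+n'-2\le2\left(\frac{n+n'}4+2C_4\right),$$

so $n+n'\le R$. Both graphs therefore equal their balls and are isomorphic, a contradiction.

Thus $P$ depends only on the $R$-ball. By invariance, (F1) and (F2), it depends only on $c^R$, and (F3) applies. ∎

### B.2 Necessity in Theorem 4

**Condition 3.** The function $\sum_vF_v$ is convex with a $\beta$-Lipschitz gradient, where $\beta=(\Delta+1)K$. As in Yang et al. (2021), we view the proximal gradient step as an implicit layer. The gradient step of size $1/\beta$ is nonexpansive, and $\operatorname{prox}_{\phi_\xi/\beta}$ contracts by the factor $1/(1+\mu/\beta)$. Their composition is a contractive GNN with $k=3$ whose fixed point is the minimizer, so B.1 applies.

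**Condition 2.** Only finitely many patterns of inputs occur in $F_v$ on $\mathcal G_\Delta$. Hence some $K$ bounds all its subgradients on a neighborhood of the tuples that occur in minimizers. Replace $F$ by its infimal convolution with $K\|\cdot\|$. The result is convex, symmetric in the neighbors, $K$-Lipschitz, and equal to $F$ on that neighborhood. The minimizers are unchanged, so we have reduced to condition 1.

**Condition 1.** To *cut* an edge, delete it and attach a new leaf, with a fixed label, to each endpoint. This preserves $\xi$ at every old node. The key step is the following.

**Lemma 11.** *Let $R>2304(K/(\mu\gamma))^4$, and let $v_0,\dots,v_{R+1}$ be a simple path in $G\in\mathcal G_\Delta$. There is a cover of $G$, and a lift of this path, such that cutting the last edge of the lift moves the embedding of its first node by less than $\gamma$.*

**Proof.** Consider all covers $H$ of $G$, each equipped with a lift of the path that we again denote by $v_0,\dots,v_{R+1}$. Let $H^\times$ be the cut graph. Write $Y,Y^\times$ for the two minimizers, and $\delta=Y^\times-Y$ for their difference on the old nodes.

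*Step 1: the total displacement is bounded.* Freeze the new leaves at their optimal embeddings. Then $E_{H^\times}$ becomes $E_H+q$, where, up to a constant, $q$ consists of four new coupling terms minus two old ones. So $q$ is $6K$-Lipschitz. Both $E_H$ and $E_H+q$ are $\mu$-strongly convex. Adding their inequalities (F4) gives $\mu\|\delta\|_F^2\le6K\|\delta\|_F$, that is,

$$\|\delta\|_F\le6K/\mu.\tag{5}$$

*Step 2: an extremal cover.* Define the cost of the cut by

$$e(H)=\min E_{H^\times}-\min E_H.$$

This is at least $E_{H^\times}(Y^\times)-E_H(Y^\times|_H)$, which consists of six Lipschitz coupling terms and the two node terms of the leaves. By (5), every old embedding in this expression lies within $6K/\mu$ of a row of the minimizer on the fixed graph $G$. The leaf terms are strongly convex and so dominate the Lipschitz dependence on the leaves. Hence $e(H)$ is bounded below independently of $H$. Given $\eta>0$, choose $H$ with $e(H)\le\inf e+\eta$.

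*Step 3: crossing an edge.* By (5) and Cauchy–Schwarz, one of the first $R$ edges of the path, say $\{a,b\}=\{v_i,v_{i+1}\}$, satisfies

$$\|\delta_a\|+\|\delta_b\|\le\frac{12K}{\mu\sqrt R}.$$

Take copies $0$ and $1$ of $H$, and replace the edges $a^0b^0,a^1b^1$ by $a^0b^1,a^1b^0$. The result $H_2$ is a double cover of $H$, so $\min E_{H_2}=2\min E_H$. Equip it with the lifted path starting at $v_0^0$. The last edge of this path lies in copy $1$.

On $H_2^\times$, define $Z$ by using $Y$ on copy $0$, and $Y^\times$ on copy $1$ and the leaves. Compared with $H\sqcup H^\times$, only the couplings at $a^0,a^1,b^0,b^1$ change. In each, one argument moves by $\pm\delta_a$ or $\pm\delta_b$. Thus

$$E_{H_2^\times}(Z)\le2\min E_H+e(H)+\frac{24K^2}{\mu\sqrt R}.$$

On the other hand, the choice of $H$ gives

$$\min E_{H_2^\times}=2\min E_H+e(H_2)\ge2\min E_H+e(H)-\eta.$$

By (F4), the squared distance from $Z$ to the minimizer on $H_2^\times$ is at most

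$$\frac{48K^2}{\mu^2\sqrt R}+\frac{2\eta}{\mu},$$

which is below $\gamma^2$ for small $\eta$. Since $Z$ has the original embedding at $v_0^0$, the cover $H_2$ is as required. ∎

Now take any $(G,v)$ with $G\in\mathcal G_\Delta$, and pass to a cover of girth greater than $2R+3$. The $(R+1)$-ball around the root is a tree. Process its edges from depth $R$ to depth $R+1$ one at a time, applying Lemma 11 to the current graph and replacing that graph by the cut cover.

Covers and cuts do not decrease the girth, and covers preserve the ball together with its marks $\xi$. So each step changes the ball only by replacing one node at depth $R+1$ with a new leaf. By (2), each step preserves $P$ at the root.

At the end, the component of the root is the original $R$-ball with leaves added to fill out its degrees. By (F2), this tree is determined by $c^R(v)$. Hence so is $P(G,v)$, and (F3) applies. ∎

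### B.3 Sufficiency in Theorems 2 and 4

List the subformulas of a GML formula as $1,\dots,d$, each after its constituents, and let $B\in\{0,1\}^{n\times d}$ hold their truth values. As in Barceló et al. (2020), define $s_{vj}(Y)$ according to the outermost operation of subformula $j$. It is a label indicator for a label test, and otherwise

$$1-y_{vi},\qquad y_{vi}+y_{vi'}-1,\qquad\text{or}\qquad\sum_{u\sim v}y_{ui}-k+1$$

for negation, conjunction or $\Diamond^{\ge k}$, respectively. Then $s_{vj}(B)\ge1$ if $B_{vj}=1$, and $s_{vj}(B)\le0$ otherwise.

Let $\phi$ be $\frac12\|y\|^2$ restricted to $[0,1]^d$. Let $h$ be the Huber function, whose derivative is clipping to $[-1,1]$, and set

$$F_v(Y)=\sum_jw_j\,h\big(y_{vj}-3s_{vj}(Y)+1\big).$$

At $B$, the $j$-th term of $F_v$ has derivative $-w_j$ in $y_{vj}$ when $B_{vj}=1$, and $+w_j$ when $B_{vj}=0$. All other contributions to this partial derivative have total magnitude at most $1+C\sum_{j'>j}w_{j'}$, with $C=C(\Delta)$. Choose $w_d,\dots,w_1$ successively to exceed these bounds.

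Then $B$ satisfies the optimality conditions on the box, so it is the minimizer. The model meets all three conditions of Theorem 4, and its proximal gradient map is contractive by B.2. ∎

### B.4 Proof of Lemma 5

On cycles with a single non-red label, the minimizer is a constant $z$ independent of $n$. Write zero as a sum of subgradients of the terms in (1). The coupling subgradients are bounded independently of $n$ because $F$ is finite, and hence so are the node subgradients.

Make one node red and move its embedding to the minimizer of its new node term. Only three couplings and one node term change. At this point the new energy therefore has a subgradient of norm at most $C$, independent of $n$, so its minimizer lies within distance $C/\mu$. For large $n$, some node remains within distance less than $\gamma$ of $z$, although the property has changed at every node. This contradicts (2). ∎

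### B.5 Proof of Corollary 6

We use the standard automaton description of MSO on finite rooted trees (see Ahvonen et al., 2024). There are a finite state set $S$ and a threshold $k$ with the following properties. The state of a node is determined by its label and its numbers of children in each state, counted up to $k$. The state of the root determines $P$.

Put $\Delta_0=k|S|^2+1$, and choose $R_0$ so that $c^{R_0}$ determines $P$ on $\mathcal G_{\Delta_0}$. Suppose two trees agree to depth $R_0+1$, and prune them from the top as follows. At a common node of depth at most $R_0$, retain up to $k$ children for each *pair* of states in the two trees, making the same choices in both. At deeper nodes, retain up to $k$ children per state.

This preserves all remaining states and the agreement to depth $R_0+1$, and leaves degrees at most $\Delta_0$. Hence the two roots have the same value of $P$. On trees, therefore, $P$ depends only on the truncation at depth $R_0+1$.

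For an arbitrary $(G,v)$, apply locality with $\Delta$ equal to the maximum degree of $G$. It shows that $P(G,v)$ equals the value of $P$ on a sufficiently deep tree of nonbacktracking walks from $v$, and hence on the tree of depth $R_0+1$.

It remains to define the state of this tree in GML. Let $t_0(u)=x_u$. Let $t_{r+1}(u)$ consist of $t_r(u)$ and the number of neighbors with each value of $t_r$, counted up to $k+1$. Each $t_r$ has finitely many values, all GML-definable. By induction, the state of the depth-$r$ walk tree at $u$ with parent $v$ is a function of $(t_r(u),t_r(v))$, since we can subtract the parent from the neighbor counts. Consequently $t_{R_0+1}(v)$ determines $P(G,v)$. ∎

## Appendix C. Proofs Related to Convex Expressiveness

### C.1 Proof of Lemma 7

Consider the Banach space of families $g=(g_\xi)$ of $C^1$ functions with finite norm $\sup_{\xi,t}(|g_\xi(t)|+|g_\xi'(t)|)$. Let $\mathcal B$ be its open ball of radius $1/2$. For $g\in\mathcal B$, set $f_\xi'(t)=t+g_\xi(t)$. The minimizer $a$ is the unique solution of

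$$a_v+g_{\xi_v}(a_v)+(La)_v=0,\tag{6}$$

and depends continuously on $g$ by strong convexity.

Fix a graph $G$, possibly disconnected, and let $\Pi(g)$ partition its nodes by $(\xi_v,a_v)$. Let $\mathcal O_G$ be the set of $g$ for which $\Pi(g)$ refines the stable coloring. This set is open by continuity, and we claim it is dense.

Within any nonempty open subset of $\mathcal B$, choose $g$ maximizing the number of classes of $\Pi(g)$. Nearby partitions refine $\Pi(g)$, so by maximality they equal it. Let $S$ be the space of vectors that are constant on these classes.

Given $z\in S$, choose smooth, compactly supported functions $\eta_\xi$, all but finitely many zero, with $\eta_{\xi_v}(a_v)=z_v$. Apply the implicit function theorem to (6) along $g+t\eta$. At $t=0$ it gives

$$(\Lambda+L)\dot a=-z,\qquad\Lambda=\operatorname{diag}\big(1+g'_{\xi_v}(a_v)\big).$$

Since the partition is locally constant, $\dot a\in S$. Thus $(\Lambda+L)^{-1}$ maps $S$ into $S$, and hence onto $S$.

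Both $\Lambda$ and the degree matrix preserve $S$, so the adjacency matrix does too. In other words, nodes in the same class have equally many neighbors in every class. Induction on the refinement rounds shows that they have the same stable color, proving density.

There are countably many graphs, so Baire's theorem provides a $g$ in every $\mathcal O_G$. Applying the result to disjoint unions compares nodes in different graphs. ∎

### C.2 Proof of Theorem 8

**Part (a).** Fix $\xi$ and write $f=f_\xi$. Enumerate the distinct values $\hat a_1,\hat a_2,\dots$ that the code of Lemma 7 takes at nodes with input $\xi$, over all graphs. Each determines a stable color, and hence a target value $\hat o_i$. Choose $\varepsilon_i>0$ so that

$$\varepsilon_i(1+|\hat o_i|)\le1,\qquad\varepsilon_i|\hat o_i-\hat o_j|\le\tfrac14(\hat a_i-\hat a_j)^2\quad\text{for all }j<i.\tag{7}$$

Define

$$\psi_i(a,o,\lambda)=f(\hat a_i)+f'(\hat a_i)(a-\hat a_i)+\varepsilon_i\left(\sqrt{(o-\hat o_i)^2+\lambda^2}-\lambda\right),$$

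$$\phi_\xi(a,o,\lambda)=\max\Big\{f(a),\ \sup_i\psi_i(a,o,\lambda)\Big\}.$$

The function $\phi_\xi$ is convex and lies between $f(a)$ and $f(a)+1+|o|+2|\lambda|$. We claim that

$$\phi_\xi(\hat a_j,o,\lambda)=f(\hat a_j)\text{ for some }\lambda\quad\Longleftrightarrow\quad o=\hat o_j.\tag{8}$$

If $o\ne\hat o_j$, then $\psi_j(\hat a_j,o,\lambda)>f(\hat a_j)$ for every $\lambda$.

Conversely, let $o=\hat o_j$ and $\lambda\ge0$. At $\hat a_j$, the tangent from $\hat a_i$ lies at least $\frac14(\hat a_i-\hat a_j)^2$ below $f$. For $i>j$, the last term of $\psi_i$ is at most this gap by (7). For $i=j$ it vanishes. For the finitely many $i<j$, it tends to zero as $\lambda\to\infty$. A sufficiently large $\lambda$ therefore proves (8).

The energy (3) is bounded below by the scalar energy of Lemma 7. By (8), it attains the minimum of that energy. Every minimizer must consequently have $a$ equal to the code and $\phi_{\xi_v}(a_v,o_v,\lambda_v)=f_{\xi_v}(a_v)$ at each node. Then (8) gives $o_v=P(G,v)$.

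**Part (b).** We turn optimality into feasibility using the Fenchel–Young device of Brezis and Ekeland (1976). Add a coordinate $p$ and impose at each node the closed convex constraint

$$\phi_{\xi_v}(a_v,o_v,\lambda_v)+f^*_{\xi_v}\big(-(La)_v\big)+\tfrac12\sum_{u\sim v}(a_u-a_v)^2\le(Lp)_v,\tag{9}$$

where $f^*$ is the convex conjugate. Summing over nodes gives

$$\sum_v\big[\phi_{\xi_v}(a_v,o_v,\lambda_v)-f_{\xi_v}(a_v)\big]+\sum_v\big[f_{\xi_v}(a_v)+f^*_{\xi_v}(-(La)_v)+a_v(La)_v\big]\le0.$$

Every bracket is nonnegative, so all of them vanish. The second family gives (6), and the first then gives $o_v=P(G,v)$ by (8).

For feasibility, take a minimizer from part (a). The left-hand sides of (9) sum to zero on each component, so they form a vector in the range of $L$. Hence a suitable $p$ exists. The function $\frac12\|Y\|_F^2$ has a unique minimizer over this nonempty closed convex set, and its outputs are correct. ∎

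### C.3 Proof of Corollary 9

In finite dimensions, proximal gradient iteration on a sum of two closed proper convex functions converges to a minimizer, provided that one exists and the step is below $2/\beta$, where $\beta$ is the gradient Lipschitz constant of the smooth summand (Combettes and Wajs, 2005).

Use the inner product that weights node $v$ by $1+\deg v$. The stated iteration is then the proximal gradient step of size $1$ for (3). Since $a^\top La\le2\sum_v(\deg v)\,a_v^2$, a graph of maximum degree $\Delta$ has $\beta\le2\Delta/(\Delta+1)<2$. Theorem 8(a) identifies the limit of $o_v$. ∎

### C.4 Proof of Theorem 10

Say that a system (4) *defines* $Q$ if it is feasible on every graph and a designated coordinate equals $Q(G,v)$ at every feasible point. The minimizers of its ReLU energy are exactly its feasible points, so it suffices to construct defining systems. Label properties and negations are immediate.

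*Scaling.* Given a system defining $Q$, add a coordinate $\tau$ with the constraints $\tau_v\ge1$ and $\sum_{u\sim v}|\tau_u-\tau_v|\le0$. Multiply every constant term of the original system by $\tau_v$. On each component, the feasible points are now exactly the original ones multiplied by an arbitrary $\tau\ge1$. We may therefore use a coordinate equal to $\tau Q$, taking a separate copy of the system for each use.

*Elementary constraints.* Let $s\ge0$ be a quantity at node $v$, and let $f_i\ge0$ be quantities at all nodes. Associate with each operation $\theta$ the following constraint $[\theta](s,f)$, which has the form (4).

| $\theta$ | $[\theta](s,f)$ |
|---|---|
| $Q$ | $s\le\tau Q(v)$ |
| $X_i\wedge X_{i'}$ | $s\le f_i(v)$ and $s\le f_{i'}(v)$ |
| $X_i\vee X_{i'}$ | $s\le f_i(v)+f_{i'}(v)$ |
| $\Diamond^{\ge k}X_i$ | $ks\le\sum_{u\sim v}\min\{f_i(u),s\}$ |
| $\Box^{<k}X_i$ | $\sum_{u\sim v}(s-f_i(u))_+\le(k-1)s$ |

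Let $\kappa\ge2$ be an integer bounding all grades $k$. These constraints have two features.

**(C)** The constraint holds if $s=0$, or if $\theta$ is true at $v$ of the sets $\{f_i\ge s\}$ and $\tau$ is large enough. This is immediate from the table.

**(S)** If the constraint holds and $s>(\deg v+\kappa)r$ for some $r\ge0$, then $\theta$ is true at $v$ of the sets $\{f_i>r\}$. This is immediate for the first three rows. For $\Diamond^{\ge k}$, failure would make the sum at most $(k-1)s+r\deg v<ks$. For $\Box^{<k}$, failure would make it at least $k(s-r)>(k-1)s$.

*Least fixed points.* Let $X^*$ be the least solution of $X_j=\theta_j$. Let $\bar\theta_j$ be the dual operation, obtained by exchanging $Q$ with $\neg Q$, $\wedge$ with $\vee$, and $\Diamond^{\ge k}$ with $\Box^{<k}$. Introduce coordinates $z_j,r_j,s_j$ and impose at every node

$$0\le z_j\le1,\qquad z_j\le r_j,\qquad s_j=(\deg v+\kappa+1)\,r_j,$$

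$$[\bar\theta_j](1-z_j,\,1-z),\qquad[\theta_j](s_j,\,r).$$

The equation for $s_j$ is allowed in (4), since $(\deg v)\,r_j(v)=\sum_{u\sim v}r_j(v)$.

Consider any feasible point. If $z_j(v)<1$, then (S) with threshold $0$ shows that $\theta_j$ is false at $v$ of the sets $\{z_i=1\}$. These sets are therefore closed under the equations, and so contain $X^*$.

If $r_j(v)>0$, then (S) shows that $\theta_j$ is true at $v$ of the sets $\{r_i>r_j(v)\}$. Downward induction on the finitely many positive values of $r$ gives $\{r_j>0\}\subseteq X_j^*$. Since $0\le z_j\le r_j$, it follows that $z_j$ is exactly the indicator of $X_j^*$.

For feasibility, set $z_j$ to this indicator, so that the dual constraints hold by (C). Suppose that iteration from the empty sets reaches $X^*$ within $N$ stages, and put $M=\max_v\deg v+\kappa+1$. Set $r_j(v)=M^{N-t}$ if $v$ enters $X_j$ at stage $t$, and $r_j(v)=0$ if it never enters.

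Then $z_j\le r_j$. Moreover, at stage $t$ we have $s_j(v)\le M^{N-t+1}$, which is at most the value of $r$ at every entry from an earlier stage. Taking each $\tau=M^N$, the remaining constraints hold by (C). This completes the induction on the formula. ∎
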